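\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Cov}{\mathbf{Cov}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ord}{ord}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}

\title{Prediction in polynomial errors-in-variables models:\\ necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structural polynomial errors-in-variables model of degree $k\ge2$ is studied without normality assumptions. For a Gaussian latent covariate and Gaussian measurement errors, Kukush and Senko showed that the ordinary least squares predictor converges a.s. to the best predictor. Here all distributions with this property are found, for a scalar latent covariate and a nonsingular design. Three conditions are together necessary and sufficient. The latent covariate and its error must have matching normal, Poisson, binomial, negative binomial, gamma or hyperbolic laws. The error-free covariates must be independent of the latent one. The regression of the response error on the covariate error must be a polynomial of degree at most $k$. In every other case the predictor is inconsistent for almost all regression parameters. A corresponding criterion is proved for a vector latent covariate whose error has independent components or full support. For an arbitrary error law, the criterion describes simultaneous consistency in degrees one and two.
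\end{abstract}

\section{Introduction}

In an errors-in-variables (EIV) model, a response $y$ is driven by an observed covariate $z$ and a latent covariate $\xi$, of which only a noisy version $x=\xi+\delta$ is recorded. We study the polynomial model
\[
y=c^Tz+p(\xi)+e+\epsilon,\qquad \deg p\le k,
\]
where $e$ is an equation error, and the response error $\epsilon$ may depend on $\delta$. For a new subject, the mean squared prediction error is minimized by
\begin{equation}\label{best}
\hat y_0=\E[y_0\mid z_0,x_0].
\end{equation}
The ordinary least squares (OLS) predictor $\tilde y_0$ ignores the measurement error and fits the same polynomial model to a sample of $(y,z,x)$.

Kukush and Senko \cite[Theorem 4]{KS} proved that $\tilde y_0\to\hat y_0$ a.s. when $\xi$ is scalar and independent of $z$, and $(\xi,\epsilon,\delta)$ is Gaussian. We replace these sufficient conditions by necessary and sufficient ones, and we allow $\xi$ to be a vector. Our main result is Theorem~\ref{main}. For scalar $\xi$, a nonsingular design and any one degree $k\ge2$, it says that $\tilde y_0$ is consistent for all regression parameters if and only if
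\begin{itemize}
\item $(\xi,\delta)$ is a \emph{Meixner pair}, i.e. it is of one of the six types listed in \eqref{six} below;
\item $z$ and $\xi$ are independent;
\item $\E[\epsilon\mid\delta]$ is a polynomial of degree at most $k$.
\end{itemize}

The problem is one of characterizing distributions by regression properties. Linearity of $\E[\xi\mid x]$ has been studied since Lindley \cite{Li}; for the vector case see Akyol, Viswanatha and Rose \cite{AVR}. Laha and Lukacs \cite{LL} obtained the Meixner laws from a linear and a quadratic regression, and multivariate relatives of their theorem appear in \cite{LM,LW}. For scalar Meixner pairs, all conditional moments $\E[\xi^j\mid x]$ are known to be polynomials of degree at most $j$; see Eagleson \cite{Ea} and \cite[Proposition 1]{GH}. So the sufficiency in our criterion rests on classical facts.

The main contribution is necessity. Consistency in degree $k$ tells us only that each of the first $k$ conditional moments has degree at most $k$. In particular, the linear regression required by the Laha--Lukacs theorem is not given. For scalar Gaussian $\delta$, Alghamdi and Calmon \cite{AC} showed that $\E[\xi\mid x]$ cannot be a polynomial of degree above one. For other errors it can (Section~\ref{other}). We prove that the degrees are nevertheless forced to be the classical ones, for every scalar error law, once $\xi$ takes $k+1$ values. This number of values is sharp. Unbounded errors are handled by the growth of moments, and bounded errors by complex zeros of the characteristic function. Theorem~\ref{rigid} extends the result to vectors.

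Section~\ref{pairs} treats the regression of polynomials in $\xi$ on $x$, and Section~\ref{pred} applies it to individual and mean prediction. Section~\ref{other} shows by examples that the statements are sharp. Section~\ref{concl} sums up and names the case left open.

We write $\cP_j$ for the real polynomials on $\R^m$ of total degree at most $j$, in the variable $s=(s_1,\dots,s_m)^T$, and $\cP_j(Z)=\{p(Z):p\in\cP_j\}$. Random variables that are equal a.s. are identified. A random vector $Z$ is \emph{$k$-nondegenerate} if $p(Z)=0$ with $p\in\cP_k$ implies $p=0$. For $m=1$ this means that $\supp Z$ has at least $k+1$ points. A form is a homogeneous polynomial, $\|\cdot\|_r$ is the $L_r$ norm, and $C$ denotes constants. For a symmetric matrix, $A>0$ stands for positive definiteness.

\section{Regression of a latent covariate on its surrogate}\label{pairs}

\subsection{Model and main assumptions}

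Fix $k\ge2$. Let $X$ and $Y$ be independent random vectors in $\R^m$, and let $S=X+Y$. Later $Y$ will be $\delta$, and $X$ will have the conditional law of $\xi$ given $z$. We call the pair $(X,Y)$ \emph{$k$-closed} if the following hold.
\begin{itemize}
\item[\bf(i)] $X$ and $Y$ have finite moments of order $2k$, $\Cov(Y)>0$, and $X$ is $k$-nondegenerate.
\item[\bf(ii)] $\E[p(X)\mid S]\in\cP_k(S)$ for every $p\in\cP_k$.
\end{itemize}
This property is preserved by shifts of $X$ or $Y$, and by applying one nonsingular matrix to both.

Let $\Gamma$ be the set of limits of $b_n/|b_n|$, where $b_n\in\supp Y$ and $|b_n|\to\infty$. In Theorem~\ref{rigid} the error will satisfy one of two conditions.
\begin{itemize}
\item[\bf(E1)] For some nonsingular matrix $M$, the components of $MY$ are independent.
\item[\bf(E2)] No nonzero form of degree $k$ vanishes on $\Gamma$. For $k=3$, the same is required of $\Gamma\cap(-\Gamma)$.
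\end{itemize}
Condition (E1) holds for every scalar error and every Gaussian error. Condition (E2) holds if $\supp Y=\R^m$. For $k\ne3$ it also holds if $\supp Y$ contains a nonempty open cone, or all integer points of one.

Let $f,g$ and $h=fg$ be the characteristic functions of $X,Y$ and $S$. Put $D=-\ii\nabla$, and near the origin define
\[
u=D\log f,\qquad w=D\log g,\qquad v=D\log h=u+w.
\]
Multiplying a relation $\E[p(X)\mid S]=q(S)$ by $e^{\ii t^TS}$ and taking expectations gives
\begin{equation}\label{fourier}
g\cdot p(D)f=q(D)h.
\end{equation}
Put $Uq(s)=\E q(s+Y)$, so that $\E[q(S)\mid X]=Uq(X)$. The operator $U$ preserves leading forms, hence it is a bijection of $\cP_k$.

\begin{lemma}\label{T}
Let $(X,Y)$ be $k$-closed. Then $S$ is $k$-nondegenerate, and the relation $Tp(S)=\E[p(X)\mid S]$ defines a linear bijection $T$ of $\cP_k$.
\end{lemma}

\begin{proof}
If $q(S)=0$, then $Uq(X)=0$, so $q=0$. Thus $T$ is well defined. We have
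\begin{equation}\label{adj}
\E[Tp(S)\,q(S)]=\E[p(X)\,Uq(X)],\qquad p,q\in\cP_k.
\end{equation}
Taking $q=U^{-1}p$ shows that $Tp=0$ implies $\E p(X)^2=0$, hence $p=0$.
\end{proof}

\subsection{Meixner pairs}

Write $\Lambda_Z(t)=\log\E e^{t^TZ}$. We call $Z$ \emph{quadratic} if $\Cov(Z)>0$ and, near the origin, $\Lambda_Z$ is finite and satisfies $\Lambda_Z''=V(\Lambda_Z')$ for a matrix $V$ with entries in $\cP_2$. In other words, $Z$ generates a natural exponential family with quadratic variance function.

Independent vectors $X,Y$ form an \emph{elementary Meixner pair} if $Y$ is quadratic and, for some $\theta>0$,
\[
\Lambda_{X-\E X}=\theta\,\Lambda_{Y-\E Y}\quad\text{near the origin}.
\]
They form a \emph{Meixner pair} if, for some nonsingular $M$, the vectors $MX$ and $MY$ split into blocks $X^{(j)}$ and $Y^{(j)}$ such that the $(X^{(j)},Y^{(j)})$ are mutually independent elementary Meixner pairs. In that case $X$, $Y$ and $S$ are quadratic, and $\Lambda_X'$ and $\Lambda_Y'$ are invertible affine functions of $\Lambda_S'$.

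By the classification of Morris \cite{Mo}, the scalar quadratic variables are the nondegenerate affine images of variables with Laplace transform $L^\alpha$, where $L(t)$ is one of
\begin{equation}\label{six}
e^{t^2/2},\quad \exp(e^t-1),\quad 1-\rho+\rho e^t,\quad
\frac{1-\rho}{1-\rho e^t},\quad\frac1{1-t},\quad\frac{\cos\varphi}{\cos(t+\varphi)}.
\end{equation}
Here $0<\rho<1$, $|\varphi|<\pi/2$ and $\alpha>0$, with $\alpha$ an integer in the third case. These are the normal, Poisson, binomial, negative binomial, gamma and hyperbolic laws. So the scalar Meixner pairs are the pairs $(a+bX',a'+bY')$, $b\ne0$, where $X'$ and $Y'$ are independent with transforms $L^\alpha$ and $L^{\alpha'}$ for the same $L$. Vector examples include multinomial pairs with common cell probabilities and Wishart pairs with a common scale; see \cite{Ca,LM}.

Lemmas~\ref{tilt}--\ref{LL} are versions of the classical results mentioned in the Introduction, proved in the form we need. For the use of exponential tilting in regression characterizations, see \cite{BK}. For a function of $Z$, put $\E_t\psi(Z)=\E[\psi(Z)e^{t^TZ}]/\E e^{t^TZ}$.

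\begin{lemma}\label{tilt}
Let $Z$ be quadratic, $\psi(Z)\in L_2$ and $j\ge0$. Then $\psi(Z)\in\cP_j(Z)$ if and only if $\E_t\psi(Z)=q(\Lambda_Z'(t))$ near the origin for some $q\in\cP_j$.
\end{lemma}

\begin{proof}
Put $\mu=\Lambda_Z'$. We have $\E_t[Z_i\psi(Z)]=(\partial_i+\mu_i)\E_t\psi(Z)$ for polynomials $\psi$. Since $\mu'=V(\mu)$, the operator $\partial_i+\mu_i$ raises the degree of a polynomial in $\mu$ by at most one. Necessity follows by induction.

For sufficiency, subtract from $\psi(Z)$ its orthogonal projection onto $\cP_j(Z)$. The remainder $\phi(Z)$ satisfies $\E_t\phi(Z)=q(\mu(t))$ for some $q\in\cP_j$. By orthogonality, this function is $O(|t|^{j+1})$. As $\mu$ is a local diffeomorphism, $q=0$. Uniqueness of Laplace transforms gives $\phi(Z)=0$.
\end{proof}

\begin{lemma}\label{suff}
Let $(X,Y)$ be a Meixner pair, $\psi(Y)\in L_2$ and $j\ge0$. Then $\E[\psi(Y)\mid S]\in\cP_j(S)$ if and only if $\psi(Y)\in\cP_j(Y)$. The same holds with $X$ in place of $Y$.
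\end{lemma}

\begin{proof}
Let $\phi(S)=\E[\psi(Y)\mid S]$. By independence, $\E_t\phi(S)=\E_t\psi(Y)$. Apply Lemma~\ref{tilt} to $S$ and to $Y$, recalling that $\Lambda_Y'$ is an invertible affine function of $\Lambda_S'$. The proof for $X$ is the same.
\end{proof}

\begin{lemma}\label{LL}
Let $X$ and $Y$ have finite nonsingular covariance matrices. Suppose that $\E[p(X)\mid S]\in\cP_j(S)$ for all $p\in\cP_j$, for both $j=1$ and $j=2$. Then $(X,Y)$ is a Meixner pair.
\end{lemma}

\begin{proof}
We may assume that $X$ and $Y$ are centered, $\Cov(S)=I$, and $\Cov(X)$ is diagonal with entries $K_i\in(0,1)$. Then $\E[X_i\mid S]=K_iS_i$, so $u_i=K_iv_i$ and $w_i=(1-K_i)v_i$.

Consider the real vector space $G=\{q(D)h/h:q\in\cP_2\}$ of functions near the origin. It contains $1$ and all $v_i$. Since
\[
\E[X_iY_j\mid S]=S_j\E[X_i\mid S]-\E[X_iX_j\mid S]\in\cP_2(S),
\]
it also contains $u_iw_j=K_i(1-K_j)v_iv_j$. The monomials in $v$ are linearly independent, because $v(t)=\ii t+o(|t|)$. As $\dim G\le\dim\cP_2$, we obtain $G=\{q(v):q\in\cP_2\}$. Therefore
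\[
D_jv_i=D_iD_jh/h-v_iv_j=V_{ij}(v),\qquad V_{ij}\in\cP_2.
\]
For small $t$, the function $\tau\mapsto v(\tau t)$ solves $\dot v=\ii V(v)t$, $v(0)=0$, on $[0,1]$. Solutions depend analytically on the parameter $t$, so $h$ is analytic near the origin. A characteristic function is analytic there exactly when the Laplace transform is finite near the origin \cite[Chapter 7]{Lu}. Thus $\Lambda_S$, and hence $\Lambda_X$ and $\Lambda_Y$, are finite near the origin. Analytic continuation gives
\[
\Lambda_S''=V(\Lambda_S'),\qquad \partial_i\Lambda_X=K_i\,\partial_i\Lambda_S.
\]

Symmetry of $\Lambda_X''$ yields $(K_i-K_j)\partial_i\partial_j\Lambda_S=0$. Group the coordinates according to the value $K$ of $K_i$. Then $\Lambda_S=\sum_K\Lambda^{(K)}$, where each term vanishes at the origin and depends only on its own group. Moreover, $\Lambda_X=\sum_KK\Lambda^{(K)}$ and $\Lambda_Y=\sum_K(1-K)\Lambda^{(K)}$. So the groups are independent. Setting the other variables to zero in $\Lambda_S''=V(\Lambda_S')$ shows that each group is an elementary Meixner pair.
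\end{proof}

The next lemma will be used to show that $\xi$ cannot depend on $z$.

\begin{lemma}\label{shift}
Let $(X,Y)$ be a $k$-closed Meixner pair and $d\in\R^m$. Let $T$ and $T'$ be the operators of Lemma~\ref{T} for $(X,Y)$ and $(X+d,Y)$. If $T'p-Tp$ is constant for every $p\in\cP_2$, then $d=0$.
\end{lemma}

\begin{proof}
By independence of the blocks, it suffices to treat a centered elementary pair. Then, with $K=\theta/(1+\theta)$, we have $Ts_i=Ks_i$ and $T's_i=Ks_i+(1-K)d_i$.

Put $q_{ij}=s_jTs_i-T(s_is_j)\in\cP_2$. Then $q_{ij}(S)=\E[X_iY_j\mid S]$, so $\E_tq_{ij}(S)=K(1-K)\mu_i\mu_j$ with $\mu=\Lambda_S'$. Monomials in $\mu$ are linearly independent. Hence the polynomials $1$, $s_i$ and $q_{ij}$ $(i\le j)$ are linearly independent, and they form a basis of $\cP_2$.

Let $q'_{ij}$ be the corresponding polynomial for $(X+d,Y)$. The hypothesis gives
\[
q'_{ij}(s)=q_{ij}(s)+(1-K)d_is_j+\text{const}.
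\]
Computing $\E[(X_i+d_i)Y_j\mid S+d=s]$ directly gives
\[
q'_{ij}(s)=q_{ij}(s-d)+(1-K)d_i(s_j-d_j).
\]
Thus $q(s-d)-q(s)$ is constant for each element $q$ of the basis, and so for all $q\in\cP_2$. The choice $q=|s|^2$ gives $d=0$.
\end{proof}

\subsection{Scalar covariate and bounded errors}

We now show that regression on $S$ cannot raise degrees. The first lemma starts from a moment iteration, which is used for $p(s)=s$ in \cite{AC} to show that all moments are finite. We keep its constants uniform in the order of the moment.

\begin{lemma}\label{unb}
Let $m=1$, $j\ge1$ and $\E|X|^j+\E|Y|^j<\infty$, and let $S$ be unbounded. If $p\in\cP_j$ and $\E[p(X)\mid S]=q(S)$ for a polynomial $q$, then $q\in\cP_j$.
\end{lemma}

\begin{proof}
We may assume $\E Y=0$. Then $X=\E[S\mid X]$, so $\|X\|_r\le\|S\|_r$ for $r\ge1$. Suppose that $l=\deg q>j$. Since $|s|^l\le C(1+|q(s)|)$, for every $r\ge1$ we have
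\[
\|S\|_{lr}^l\le C(1+\|q(S)\|_r)\le C(1+\|p(X)\|_r)\le C_1(1+\|S\|_{jr}^j),
\]
where $C_1$ does not depend on $r$. Iterating from $r=1$ shows that all moments of $S$ are finite. Then $N=\|S\|_{lr}$ satisfies $N^l\le C_1(1+N^j)$. So these norms are bounded uniformly in $r$, and $S$ is bounded, a contradiction.
\end{proof}

\begin{lemma}\label{bdd}
Let $(X,Y)$ be $k$-closed, and let $Y$ be bounded with independent components. Then $T\cP_j\subset\cP_j$ for all $j\le k$.
\end{lemma}

\begin{proof}
We first show that $X$ is bounded. Equip $\cP_k$ with the inner product $\E[p(X)q(X)]$ and put $A=UT$. By \eqref{adj},
\[
\E[Ap(X)\,q(X)]=\E[Tp(S)\,Tq(S)].
\]
Hence $A$ is symmetric, with spectrum in $[0,1]$. If $Ap=p$, then $\|Tp(S)\|_2=\|p(X)\|_2$, so $Tp(X+Y)=p(X)$. By nondegeneracy, $Tp(\cdot+b)=p$ for all $b\in\supp Y$. Thus $p$ is invariant under translation by differences of points of $\supp Y$. These differences span $\R^m$, so $p$ is constant. It follows that $A^np$ tends to a constant for every $p\in\cP_k$.

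Since $Y$ is bounded, $|p(X)-p(S)|\le C(1+|S|)^{k-1}$. Conditioning first on $S$ and then on $X$, we get
\[
|Ap(a)-p(a)|\le C(1+|a|)^{k-1},\qquad a\in\supp X.
\]
Suppose that $a_n\in\supp X$, $|a_n|\to\infty$ and $a_n/|a_n|\to\omega$. Let $\lambda(p)$ be the value at $\omega$ of the homogeneous part of $p$ of degree $k$. The last bound gives $\lambda(Ap)=\lambda(p)$, whence $\lambda(p)=\lim_n\lambda(A^np)=0$. This is false for $p=(\omega^Ts)^k$. So $X$ is bounded.

Now $f,g,h$ are entire functions on $\mathbb C^m$, and $g(t)=\prod_ig_i(t_i)$. Each $g_i$ has a zero $\tau_i\in\mathbb C$. Indeed, by Hadamard's theorem a zero-free entire function of exponential type has the form $e^{a+bt}$, which would make $Y_i$ constant. Since $T$ is onto, \eqref{fourier} shows that
\[
D_i^jh=0\quad\text{on the hyperplane }t_i=\tau_i,\qquad 0\le j\le k.
\]
Therefore every monomial in the Taylor series of $h$ at $\tau=(\tau_1,\dots,\tau_m)$ has exponent at least $k+1$ in each variable.

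Let $\ord$ denote the order of vanishing at $\tau$. Put $N=\ord h$, and let $H$ be the homogeneous part of degree $N$ of the Taylor series. Let $q\ne0$ have degree $l\le k$ and leading form $Q$. Take the lexicographically largest exponent $\nu$ occurring in $H$ and the lexicographically smallest exponent $\alpha$ occurring in $Q$. We have $\nu\ge\alpha$ componentwise, and only this pair contributes to the exponent $\nu-\alpha$ in $Q(D)H$. Hence $Q(D)H\ne0$, and $\ord q(D)h=N-l$.

Apply this to $q=Tp$ with $p\ne0$. By \eqref{fourier},
\[
N-\deg Tp=\ord\bigl(g\cdot p(D)f\bigr)\ge\ord g+\ord f-\deg p=N-\deg p.\qedhere
\]
\end{proof}

\subsection{Vector covariate}

For $J\subset\{1,\dots,m\}$, the subscript $J$ denotes the corresponding subvector, and $J'$ is the complement of $J$.

\begin{lemma}\label{split}
Let $(X,Y)$ be $k$-closed, and let $J$ and $J'$ be nonempty. Suppose that $f(t)=f(t_J,0)f(0,t_{J'})$ near the origin, and that the same holds for $g$. Then $(X_J,Y_J)$ and $(X_{J'},Y_{J'})$ are $k$-closed.
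\end{lemma}

\begin{proof}
Condition (i) passes to subvectors. Let $p\in\cP_k$ depend only on $s_J$. Put $q=Tp$ and $\bar q(s_J)=\E q(s_J,S_{J'})$. Near the origin, $q(D)h/h=p(D)f/f$ does not depend on $t_{J'}$. Setting $t_{J'}=0$ and using the factorization of $h$, we find that it equals $\bar q(D)h/h$. So $(q-\bar q)(D)h=0$ near the origin. Applying $(q-\bar q)(D)$ once more and setting $t=0$ gives $\E(q-\bar q)^2(S)=0$. Hence $\E[p(X_J)\mid S_J]=\bar q(S_J)$. The argument for $J'$ is the same.
\end{proof}

\begin{lemma}\label{find}
Let $(X,Y)$ be $k$-closed, and let $Y$ have independent components. Then there is a nonempty set $J$ such that $\E[X_J\mid S]$ is an affine function of $S_J$.
\end{lemma}

\begin{proof}
Put $\Omega=\supp X+\supp Y$. An inequality between continuous functions that holds a.s. at $S$ holds on $\Omega$. By Lemma~\ref{T}, an element of $\cP_k$ that vanishes on $\Omega$ is zero.

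Let $\mathbf e_a$ be the $a$th coordinate vector, and let $s\in\Omega$. The set $\supp Y$ is a product. So if $Y_a$ is unbounded above (below), then $s+\tau\mathbf e_a\in\Omega$ along a sequence $\tau\to+\infty$ ($\tau\to-\infty$). Consequently, for unbounded $Y_a$ and $q\in\cP_k$,
\begin{equation}\label{line}
q(s+\tau\mathbf e_a)=o(|\tau|^j)\text{ along such a sequence for each }s\in\Omega
\ \Longrightarrow\ \partial_a^jq=0.
\end{equation}

\emph{Case 1: some component of $Y$ is bounded.} Let $J$ index the bounded components. If $p\in\cP_k$ depends only on $s_J$, then $|Tp(s)|\le C(1+|s_J|)^k$ on $\Omega$. By \eqref{line}, $Tp$ depends only on $s_J$. Thus $(X_J,Y_J)$ is $k$-closed, and Lemma~\ref{bdd} gives the claim.

In the remaining two cases all components are unbounded. Put $p_{ij}=T(s_i^j)$ and $l=\lfloor k/2\rfloor$. Jensen's inequality gives
\begin{equation}\label{jensen}
p_{i1}^{2l}\le p_{i,2l}\quad\text{on }\Omega.
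\end{equation}
As $k<4l$, it follows from \eqref{line} that $\partial_a^2p_{i1}=0$ for all $a$ and $i$. We must exclude mixed terms.

\emph{Case 2: every component is unbounded in both directions.} The polynomial $\tau\mapsto p_{i,2l}(s+\tau\mathbf e_a)$ has degree at most $2l+1$. It is nonnegative along sequences tending to $+\infty$ and to $-\infty$, so its degree is at most $2l$. Divide \eqref{jensen} on this line by $\tau^{2l}$ and pass to the limit:
\[
(\partial_ap_{i1})^{2l}\le\partial_a^{2l}p_{i,2l}/(2l)!\quad\text{on }\Omega.
\]
The right-hand side has degree at most one, so $|\partial_ap_{i1}(s)|\le C(1+|s|)^{1/2}$ on $\Omega$. By \eqref{line}, $\partial_ap_{i1}$ is constant. Take $J=\{1,\dots,m\}$.

\emph{Case 3: some component is bounded on exactly one side.} Let $J$ index these components, and fix $i\in J$. After a reflection and a shift, $Y_i\ge0$. The polynomials
\[
r_j(s)=\sum_{\nu=0}^j\binom j\nu(-1)^\nu s_i^{j-\nu}p_{i\nu}(s),\qquad 1\le j\le k,
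\]
satisfy $r_j(S)=\E[Y_i^j\mid S]$. Hence $0\le r_j\le r_k^{j/k}$ on $\Omega$.

Let $a\ne i$ and $s\in\Omega$. On the line $s+\tau\mathbf e_a$ the $i$th coordinate is fixed, so $r_k$ has degree at most $k$ in $\tau$. Then $r_j$ has degree at most $j$ in $\tau$. By induction on $j$, so does $p_{ij}$. The coefficient of $\tau^k$ in $r_k$ is therefore $(-1)^k\partial_a^kp_{ik}/k!$, which does not depend on $s$. Dividing $0\le r_1^k\le r_k$ by $|\tau|^k$ and passing to the limit shows that $\partial_ap_{i1}$ is bounded on $\Omega$. By \eqref{line} it is constant. Together with $\partial_i^2p_{i1}=0$, this shows that $p_{i1}$ is affine.

Finally, $r_1=s_i-p_{i1}\ge0$ on $\Omega$. So $p_{i1}$ contains no variable $s_a$ for which $Y_a$ is unbounded in both directions, i.e. it depends only on $s_J$.
\end{proof}

\begin{thm}\label{rigid}
Let $k\ge2$. Assume \emph{(i)}, and let $Y$ satisfy \emph{(E1)} or \emph{(E2)}. Then $(X,Y)$ is $k$-closed if and only if it is a Meixner pair.
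\end{thm}

\begin{proof}
Sufficiency is contained in Lemma~\ref{suff}. Let $(X,Y)$ be $k$-closed.

\emph{Assume (E1).} We may take $X$ and $Y$ centered, with the components of $Y$ independent and of unit variance. We use induction on $m$. For $m=1$, Lemma~\ref{unb} (unbounded $Y$) or Lemma~\ref{bdd} (bounded $Y$) verifies the hypothesis of Lemma~\ref{LL}.

Let $m\ge2$, and take $J$ from Lemma~\ref{find}. With $\Theta=\Cov(X_J)$ we have $\E[X_J\mid S]=\Theta(I+\Theta)^{-1}S_J$. By \eqref{fourier}, near the origin,
\begin{equation}\label{theta}
u_J=\Theta w_J.
\end{equation}
Each $w_i$ depends only on $t_i$, so $u_J$ depends only on $t_J$.

Suppose that $J=\{1,\dots,m\}$. The identity $D_ju_i=D_iu_j$ gives
\[
\Theta_{ij}\,D_jw_j(t_j)=\Theta_{ij}\,D_iw_i(t_i).
\]
If $i\ne j$ and $\Theta_{ij}\ne0$, both sides are constant, so $Y_i$ and $Y_j$ are normal. Hence an orthogonal transformation of the normal coordinates makes $\Theta$ diagonal. It preserves the law of $Y$ and relation \eqref{theta}. After it, $u_1$ depends only on $t_1$, and we replace $J$ by $\{1\}$.

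We now have a proper nonempty $J$ such that $u_J$ depends only on $t_J$. Thus $f$ factorizes near the origin. By Lemma~\ref{split} and the induction hypothesis, $(X_J,Y_J)$ and $(X_{J'},Y_{J'})$ are Meixner pairs. In particular $X$ has an exponential moment, so $f$ is real analytic and the factorization holds everywhere. The two pairs are therefore independent, and $(X,Y)$ is a Meixner pair.

\emph{Assume (E2).} If $q\in\cP_k$ and $|q(s)|\le C(1+|s|)^\gamma$ on $\supp S$, then $\deg q\le\gamma$. Otherwise the leading form of $q$ would vanish on $\Gamma$, because $\supp S$ contains a shift of $\supp Y$. Its product with a suitable power of $s_1$ would then contradict (E2).

Let $\ell$ be a linear form and $l=\lfloor k/2\rfloor$. On $\supp S$,
\[
(T\ell)^2\le T(\ell^2),\qquad \bigl(T(\ell^2)\bigr)^l\le T(\ell^{2l})\le C(1+|s|)^k.
\]
Hence $\deg T\ell\le k/(2l)<2$ and $\deg T(\ell^2)\le k/l$. The last number is less than $3$ unless $k=3$. If $k=3$, the cubic part of $T(\ell^2)$ is nonnegative on $\Gamma$. It therefore vanishes on $\Gamma\cap(-\Gamma)$, and is zero by (E2). Squares of linear forms span the quadratic forms, so Lemma~\ref{LL} applies.
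\end{proof}

\begin{remark}\label{explicit}
Let $Y$ have independent components, and let $G$ index the normal ones. Then $(X,Y)$ is a Meixner pair exactly when $X_G$ is a nondegenerate Gaussian vector, each $(X_i,Y_i)$ with $i\notin G$ is a scalar Meixner pair, and $X_G$ and these $X_i$ are mutually independent. Necessity follows from \eqref{theta} with $J=\{1,\dots,m\}$, since the off-diagonal entries of $\Theta$ vanish outside $G\times G$. For sufficiency, diagonalize $\Cov(X_G)$ and $\Cov(Y_G)$ simultaneously.
\end{remark}

\section{Prediction in a multivariate polynomial EIV model}\label{pred}

\subsection{Model and main assumptions}

Let $k\ge2$, and consider the model
\begin{equation}\label{model}
y=c^Tz+p(\xi)+e+\epsilon,\qquad x=\xi+\delta.
\end{equation}
The vectors $\xi$ and $\delta$ take values in $\R^m$, and the observed random vector $z$ may be absent. The regression parameters are the vector $c$ and the polynomial $p\in\cP_k$. We use the following assumptions.
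\begin{itemize}
\item[\bf(a)] The elements $(z,\xi)$, $e$ and $(\epsilon,\delta)$ are independent, and $e,\epsilon,\delta$ are centered. The moments of order $2$ of $z,e,\epsilon$ and of order $2k$ of $\xi,\delta$ are finite.
\item[\bf(b)] $\Cov(\delta)>0$, and the design is nonsingular: $c^Tz+p(\xi)=0$ a.s. with $p\in\cP_k$ implies $c=0$ and $p=0$.
\item[\bf(c)] The error $\delta$ satisfies (E1) or (E2).
\end{itemize}
Assumption (c) is automatic for $m=1$. We do not assume that $z$ and $\xi$ are independent. The polynomial model of \cite{KS} satisfies (a)--(c), apart from the trivial cases of constant $\xi$ or $\delta=0$.

\subsection{Regression of $y$ on $z$ and $x$}

Let $\cR_k$ be the space of functions $r(z,s)=c^Tz+q(s)$ with $q\in\cP_k$. The operator $U$, with $Y=\delta$, acts on the variable $s$. It is a bijection of $\cR_k$, and $\E[r(z,x)\mid z,\xi]=Ur(z,\xi)$. So (b) implies that
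\begin{equation}\label{gram}
r(z,x)=0\text{ a.s.},\ r\in\cR_k\quad\Longrightarrow\quad r=0.
\end{equation}
Put $\psi(\delta)=\E[\epsilon\mid\delta]$. By (a),
\begin{equation}\label{reg}
\E[y\mid z,x]=c^Tz+\E[p(\xi)\mid z,x]+\E[\psi(\delta)\mid z,x].
\end{equation}
Let $X_\zeta$ be independent of $\delta$ and have the conditional law of $\xi$ given $z=\zeta$. Put $S_\zeta=X_\zeta+\delta$.

\begin{lemma}\label{fibre}
Assume \emph{(a)} and \emph{(b)}, and let $\E[p(\xi)\mid z,x]\in\cR_k(z,x)$ for all $p\in\cP_k$. Then $(X_\zeta,\delta)$ is $k$-closed for almost every value $\zeta$ of $z$. If almost all these pairs are Meixner pairs, then $z$ and $\xi$ are independent.
\end{lemma}

\begin{proof}
By \eqref{gram}, the relation $\mathcal Tr(z,x)=\E[r(z,\xi)\mid z,x]$ defines an operator $\mathcal T$ on $\cR_k$. It is bijective, because
\[
\E[\mathcal Tr(z,x)\,U^{-1}r(z,x)]=\E r(z,\xi)^2.
\]
It fixes the affine functions of $z$, so it induces a bijection of $\cP_k/\cP_0$. Put $T_\zeta p=\mathcal Tp(\zeta,\cdot)$. Each $T_\zeta$ fixes the constants and induces that same bijection. Hence $T_\zeta$ is a bijection of $\cP_k$, and
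\begin{equation}\label{const}
T_\zeta p-T_{\zeta'}p\ \text{ is constant for all }\zeta,\zeta'\text{ and }p\in\cP_k.
\end{equation}
For almost every $\zeta$, the vector $X_\zeta$ has finite moments of order $2k$, and $\E[p(X_\zeta)\mid S_\zeta]=T_\zeta p(S_\zeta)$ for all $p\in\cP_k$.

It remains to check nondegeneracy for such $\zeta$. Let $I_X$ and $I_S$ be the subspaces of $\cP_k$ that vanish a.s. at $X_\zeta$ and at $S_\zeta$. Since $T_\zeta I_X\subset I_S$, we have $\dim I_X\le\dim I_S$. For each $b\in\supp\delta$, the shift $q\mapsto q(\cdot+b)$ maps $I_S$ injectively into $I_X$, hence onto it. So $I_X$ is invariant under translations by integer multiples of $b-b'$, for $b,b'\in\supp\delta$. Translates depend polynomially on the multiple, so $I_X$ is invariant under differentiation in the directions $b-b'$. These directions span $\R^m$. A nonzero $I_X$ would therefore contain the constant $1$, which is impossible. Thus $(X_\zeta,\delta)$ is $k$-closed.

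Now let these pairs be Meixner pairs. Then $\E[X_\zeta\mid S_\zeta]=KS_\zeta+a_\zeta$, where the matrix $K$ does not depend on $\zeta$, by \eqref{const}. The matrix $I-K=\Cov(\delta)\Cov(S_\zeta)^{-1}$ is nonsingular, and near the origin
\[
\Lambda'_{X_\zeta-\E X_\zeta}=(I-K)^{-1}K\,\Lambda_\delta'.
\]
Hence the laws of the $X_\zeta$ are shifts of one another. By \eqref{const} and Lemma~\ref{shift}, they coincide.
\end{proof}

\subsection{Individual prediction}

Take independent copies of the model \eqref{model}, indexed by $i=0,1,2,\dots$. The OLS predictor is $\tilde y_0=\hat r_n(z_0,x_0)$, where $\hat r_n$ minimizes
\[
\sum_{i=1}^n\bigl(y_i-r(z_i,x_i)\bigr)^2,\qquad r\in\cR_k.
\]
The joint law of $(z,\xi,e,\epsilon,\delta)$ is held fixed while $(c,p)$ varies.

\begin{thm}\label{main}
Let $k\ge2$, and assume \emph{(a)--(c)}. The following are equivalent.
\begin{itemize}
\item[\rm(A)] For all $(c,p)$, $\tilde y_0\to\hat y_0$ a.s. as $n\to\infty$.
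\item[\rm(B)] For a set of $(c,p)$ of positive Lebesgue measure, $\tilde y_0\to\hat y_0$ in probability.
\item[\rm(C)] $(\xi,\delta)$ is a Meixner pair, $z$ and $\xi$ are independent, and $\E[\epsilon\mid\delta]\in\cP_k(\delta)$.
\end{itemize}
If \emph{(C)} fails, then for all $(c,p)$ outside a proper affine subspace, $\tilde y_0$ converges a.s. to a predictor whose mean squared error is strictly larger than that of $\hat y_0$. The implication \emph{(C)}$\Rightarrow$\emph{(A)} does not need \emph{(c)}, and it holds for $k=1$ as well.
\end{thm}

\begin{proof}
Let $\Pi$ be the orthogonal projection in $L_2$ onto $\cR_k(z,x)$, and write $\Pi y=r^*(z,x)$. By \eqref{gram}, the Gram matrix of the regressors is nonsingular. The strong law of large numbers, applied to the normal equations, gives $\hat r_n\to r^*$ a.s. Hence $\tilde y_0\to r^*(z_0,x_0)$ a.s. Moreover,
\[
\E\bigl(y_0-r^*(z_0,x_0)\bigr)^2=\E(y_0-\hat y_0)^2+\E\bigl(\hat y_0-r^*(z_0,x_0)\bigr)^2.
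\]
So consistency in either sense is equivalent to
\begin{equation}\label{crit}
\E[y\mid z,x]\in\cR_k(z,x),
\end{equation}
and the limit predictor is strictly worse than $\hat y_0$ when \eqref{crit} fails. By \eqref{reg}, the parameters satisfying \eqref{crit} form an affine subspace, possibly empty. It has positive measure only if it is the whole space. Thus (A) and (B) are equivalent. The assertion about failure will follow from the equivalence of (A) and (C).

Assume (C). Then $z$ is independent of $(\xi,\delta)$, so it can be dropped from the two conditional expectations on the right of \eqref{reg}. Both belong to $\cP_k(x)$ by Lemma~\ref{suff}. This gives (A).

Assume (A). Taking $p=0$ in \eqref{reg} and subtracting, we see that $\cR_k(z,x)$ contains $\E[\psi(\delta)\mid z,x]$ and all $\E[p(\xi)\mid z,x]$, $p\in\cP_k$. By Lemma~\ref{fibre} and Theorem~\ref{rigid}, almost every $(X_\zeta,\delta)$ is a Meixner pair. By Lemma~\ref{fibre} again, $z$ and $\xi$ are independent, so $(\xi,\delta)$ is a Meixner pair. Now $\E[\psi(\delta)\mid x]=a^Tz+q(x)$ for some vector $a$ and some $q\in\cP_k$. Conditioning on $x$ shows that this variable lies in $\cP_k(x)$. Lemma~\ref{suff} gives $\psi(\delta)\in\cP_k(\delta)$.
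\end{proof}

Assumption (c) can be dropped if the linear and the quadratic model are considered together.

\begin{thm}\label{both}
Assume \emph{(a)} and \emph{(b)} with $k=2$. Property \emph{(A)} holds in both degrees $1$ and $2$ if and only if $(\xi,\delta)$ is a Meixner pair, $z$ and $\xi$ are independent, and $\E[\epsilon\mid\delta]$ is linear. In that case \emph{(A)} holds in every degree for which the design is nonsingular.
\end{thm}

\begin{proof}
A Meixner pair has all moments, so sufficiency and the last assertion follow from Theorem~\ref{main}. For necessity, use \eqref{crit} and subtract the case $p=0$ as before. In degree $2$, Lemma~\ref{fibre} shows that almost every $(X_\zeta,\delta)$ is $2$-closed. In degree $1$, we find that $\E[X_\zeta\mid S_\zeta]$ is affine. By Lemma~\ref{LL} these are Meixner pairs. The proof ends as that of Theorem~\ref{main}, with Lemma~\ref{suff} applied for $j=1$.
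\end{proof}

\begin{remark}
If a scalar error is of none of the types \eqref{six}, for instance uniform or Laplace, then \emph{(A)} fails for every latent distribution satisfying \emph{(a)} and \emph{(b)}. If $\delta$ is Gaussian, in any dimension, then \emph{(A)} forces $\xi$ to be Gaussian, by Remark~\ref{explicit}. Even in a fully Gaussian model, \emph{(A)} fails for $k\ge2$ as soon as $z$ and $\xi$ are correlated.
\end{remark}

\subsection{Mean prediction}

The best predictor of $\eta_0=\E[y_0\mid z_0,\xi_0]$ is $\hat\eta_0=\E[\eta_0\mid z_0,x_0]$. Suppose that $\Sigma_{\epsilon\delta}=\E\epsilon\delta^T$ is known. The estimator proposed in \cite[Theorems 3 and 5]{KS} is
\[
\tilde\eta_0=\tilde y_0-\Sigma_{\epsilon\delta}\hat\Sigma_x^{-1}(x_0-\bar x),
\]
where $\bar x$ and $\hat\Sigma_x$ are the sample mean and covariance matrix of $x_1,\dots,x_n$. Put $\epsilon'=\epsilon-\Sigma_{\epsilon\delta}\Cov(\delta)^{-1}\delta$.

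\begin{thm}
Let $k\ge2$, and assume \emph{(a)--(c)}. Then $\tilde\eta_0\to\hat\eta_0$ a.s. for all $(c,p)$ if and only if $(\xi,\delta)$ is a Meixner pair, $z$ and $\xi$ are independent, and $\epsilon'$ is orthogonal to $\cP_k(\delta)$.
\end{thm}

\begin{proof}
By the strong law of large numbers, consistency for given $(c,p)$ means that
\[
\Pi p(\xi)+\Pi\epsilon-\Sigma_{\epsilon\delta}\Cov(x)^{-1}(x-\E x)=\E[p(\xi)\mid z,x].
\]
This holds for all $p$ if and only if
\begin{gather}
\E[p(\xi)\mid z,x]\in\cR_k(z,x)\quad\text{for all }p\in\cP_k,\label{m1}\\
\Pi\epsilon=\Sigma_{\epsilon\delta}\Cov(x)^{-1}(x-\E x).\label{m2}
\end{gather}
By Theorem~\ref{main} with $\epsilon=0$, condition \eqref{m1} is equivalent to the first two conditions of the theorem. Under them, $\E[\delta\mid z,x]$ is affine in $x$, so it equals $\Cov(\delta)\Cov(x)^{-1}(x-\E x)$. Then \eqref{m2} reads $\Pi\epsilon'=0$.

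The variable $\epsilon'$ is centered and independent of $z$. Also $\E[\epsilon'q(x)]=\E[\epsilon'\tilde q(\delta)]$, where $\tilde q(s)=\E q(s+\xi)$. The map $q\mapsto\tilde q$ is a bijection of $\cP_k$. Hence $\Pi\epsilon'=0$ exactly when $\epsilon'$ is orthogonal to $\cP_k(\delta)$.
\end{proof}

\section{Prediction outside the Meixner class}\label{other}

Three examples show that Theorem~\ref{main} is sharp. In all of them $m=1$, $z$ is absent and $\epsilon=0$.

First, the restriction $k\ge2$ is needed. If $\xi$ and $\delta$ have the same centered law with finite positive variance, then $\E[\xi\mid x]=x/2$. So (A) holds in the linear model, whatever that law is.

Second, nonsingularity of the latent design cannot be replaced by nonsingularity of the observed one. Let $\delta=\pm1/2$ with equal probabilities. Let $\xi$ have support $\{0,\dots,k-1\}$ and any law other than the binomial law with parameters $k-1$ and $1/2$. This is not a Meixner pair. However, $x$ takes exactly $k+1$ values, so \eqref{gram} holds and every function of $x$ lies in $\cP_k(x)$. Hence (A) holds. For $k=2$, the regression $\E[\xi\mid x]$ in this example has degree exactly two. Thus the $k+1$ values of $\xi$ required by (b) cannot be reduced to $k$.

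Third, the exceptional parameters can fill a hyperplane. Let $\xi$ have the density $(1+a)e^{-a}/2$ for $a>0$, and let $\delta+1$ be standard exponential. Put $s=x+1$. Given $x$, the density of $\xi$ is proportional to $1+a$ on $(0,s)$, so
\[
\E[p(\xi)\mid x]=\frac{2}{s(s+2)}\int_0^sp(a)(1+a)\,da.
\]
For $p\in\cP_k$, this lies in $\cP_k(x)$ exactly when $\int_{-2}^0p(a)(1+a)\,da=0$. That is a single linear condition, and it fails for $p(a)=a$.

\section{Conclusion}\label{concl}

For a scalar latent covariate and a nonsingular design, we have found all distributions under which OLS prediction is consistent in a polynomial EIV model of a given degree $k\ge2$. The Gaussian case of \cite{KS} is one of six types. The independence of $z$ and $\xi$ assumed there turns out to be necessary, while joint normality of the two measurement errors is replaced by a condition on $\E[\epsilon\mid\delta]$ alone.

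For a vector latent covariate, the criterion holds in any single degree $k\ge2$ under (E1) or (E2). With no such restriction on the error, it describes simultaneous consistency in degrees one and two. We have not determined whether a single degree suffices when $m\ge2$ and the error satisfies neither (E1) nor (E2).

\begin{thebibliography}{99}
\bibitem{AVR} Akyol, E., Viswanatha, K., Rose, K.: On conditions for linearity of optimal estimation. IEEE Trans. Inf. Theory \textbf{58} (2012). arXiv:1104.1217
\bibitem{AC} Alghamdi, W., Calmon, F.P.: Polynomial approximations of conditional expectations in scalar Gaussian channels (2021). arXiv:2102.05970
\bibitem{BK} Bar-Lev, S.K., Kagan, A.M.: Regression of polynomial statistics on the sample mean and natural exponential families. Math. Methods Statist. \textbf{18}, 201--206 (2009)
\bibitem{Ca} Casalis, M.: The $2d+4$ simple quadratic natural exponential families on $\R^d$. Ann. Statist. \textbf{24}, 1828--1854 (1996)
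\bibitem{Ea} Eagleson, G.K.: Polynomial expansions of bivariate distributions. Ann. Math. Statist. \textbf{35}, 1208--1215 (1964)
\bibitem{GH} Griffiths, R., Hamza, K.: Matching marginals and sums (2019). arXiv:1911.07209
\bibitem{KS} Kukush, A., Senko, I.: Prediction in polynomial errors-in-variables models. Mod. Stoch. Theory Appl. \textbf{7}(2), 203--219 (2020). arXiv:2006.14818
\bibitem{LL} Laha, R.G., Lukacs, E.: On a problem connected with quadratic regression. Biometrika \textbf{47}, 335--343 (1960)
\bibitem{LM} Letac, G., Massam, H.: Quadratic and inverse regressions for Wishart distributions. Ann. Statist. \textbf{26}, 573--595 (1998)
\bibitem{LW} Letac, G., Weso{\l}owski, J.: Laplace transforms which are negative powers of quadratic polynomials. Trans. Amer. Math. Soc. \textbf{360}, 6475--6496 (2008)
\bibitem{Li} Lindley, D.V.: Regression lines and the linear functional relationship. J. Roy. Statist. Soc. Suppl. \textbf{9}, 218--244 (1947)
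\bibitem{Lu} Lukacs, E.: Characteristic Functions, 2nd edn. Griffin, London (1970)
\bibitem{Mo} Morris, C.N.: Natural exponential families with quadratic variance functions. Ann. Statist. \textbf{10}, 65--80 (1982)
\end{thebibliography}

\end{document}
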